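\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Open-end monitoring procedures based on the empirical distribution function with a diverging number of evaluation points}
\author{Claude}
\date{Autonomous unpublished manuscript}

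\begin{document}
\maketitle

\begin{abstract}
The open-end test of Holmes, Kojadinovic and Verhoijsen monitors the distribution function of a multivariate time series at a fixed number $p$ of points, starting from a learning sample of size $m$. We show that, under the same strong mixing assumption, its critical values remain asymptotically exact for regularly placed points whenever $p=o(m)$. This range is optimal even for independent observations. The usual plug-in covariance estimator fails once $p\gg m^{2/3}$, and we construct an estimator that covers the whole range. A version of the limit theorem that holds simultaneously in $p$ yields a test that has a pivotal limit, is consistent against every change in the distribution function, and adapts to the smoothness of the change.
\end{abstract}

\section{Introduction}

Sequential tests in the tradition of \cite{CSW96} watch a stream of data for a change while keeping the probability of ever raising a false alarm near a prescribed level. A learning sample $X_1,\dots,X_m$ from a stationary $d$-dimensional time series with distribution function (d.f.) $F$ is available, and $X_{m+1},X_{m+2},\dots$ are then examined one at a time. The procedure is called \emph{open-end} when no last observation is fixed in advance. The null hypothesis $H_0$ is that the whole sequence is stationary.

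Building on \cite{GKD21} and \cite{HK21}, \cite{HKV22}, henceforth HKV, monitor empirical d.f.s at $p$ points through a Mahalanobis-type retrospective CUSUM detector. Their main result (Theorem~2.6, and Corollary~2.9 for strongly mixing data) states that the weighted supremum of this detector converges to a variable $\Lc_{p,\eta}$ whose law does not depend on the time series. The number $p$ is fixed in that result. The test is therefore blind to changes that preserve $F$ at the chosen points. Nor does the theory say how large $p$ may be, although the empirical levels reported by HKV deteriorate quickly as $p$ grows. Taking a supremum over all points, as \cite{KV21} do with a finite horizon, leads to a limit that depends on the unknown law.

Two recent open-end procedures for dependent data detect general changes in distribution. \cite{BHT26} use a degenerate $U$-statistic with a trace-class kernel, and calibrate it by estimating spectral features of the data. \cite{ZKS26} obtain a pivotal limit by projecting a kernel embedding on one direction and self-normalizing, and study local power along fixed directions. Neither covers a Mahalanobis detector of diverging dimension. For independent data, chi-square statistics with many cells go back to \cite{Tum56} and \cite{Mor75}, and high-dimensional means are monitored by \cite{WWYS22}. For time series, the sequential Gaussian coupling of \cite{MS23} requires a dimension $o(m^{1/3})$.

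The aim of this work is to establish the limit theorem of HKV in the largest possible range of $p$. Their proof couples partial sums with a Brownian motion. We instead compare only squared norms, by Lindeberg's method, which for independent data is a known route to quadratic forms \citep[see][]{XZW19}. This allows every $p=o(m)$.

The second section contains the main theorem and shows that its range is optimal. The third provides a covariance estimator that is valid throughout that range. In the fourth, many values of $p$ are combined, following the idea behind the adaptive chi-square tests of \cite{Ing00}. The last section discusses limitations. Proofs are given in the appendices. Limits are taken as $m\to\infty$, the arrow $\leadsto$ denotes weak convergence, and inequalities between symmetric matrices refer to the positive semidefinite order. The parameter $\eta>0$ is fixed throughout.

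\section{The detector and its asymptotics for a diverging number of points}

\subsection{The detector and the conditions}

Let $\Pc=(x_1,\dots,x_p)$ be deterministic points of $\R^d$, where both $p$ and $\Pc$ may depend on $m$. Put $Y_i=(\1(X_i\le x_1),\dots,\1(X_i\le x_p))^\top$, and let $\bar Y_{j:k}$ be the average of $Y_j,\dots,Y_k$. Let $\Sigma=\sum_{h\in\mathbb Z}\Cov(Y_0,Y_h)$ be the long-run covariance matrix under $H_0$, and let $\Sigma_m$ be a symmetric estimator of it. With $\|y\|_M=(y^\top My/p)^{1/2}$, the detector of HKV and its weighted supremum are
\[
D_m(k)=\max_{m\le j<k}\frac{j(k-j)}{m^{3/2}}\|\bar Y_{1:j}-\bar Y_{j+1:k}\|_{\Sigma_m^{-1}},\qquad
T_m=\sup_{k>m}(m/k)^{3/2+\eta}D_m(k).
\]
An alarm is raised when $(m/k)^{3/2+\eta}D_m(k)$ exceeds the $(1-\alpha)$-quantile of
\[
\Lc_{p,\eta}=\sup_{1\le s\le t<\infty}t^{-3/2-\eta}\|tW(s)-sW(t)\|_{\Id},
\]
where $W$ is a standard $p$-dimensional Brownian motion.

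Let $\alpha_r$ be the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over $j$, $A\in\sigma(X_i:i\le j)$ and $B\in\sigma(X_i:i\ge j+r)$. Our first condition is implied by the assumption $\alpha_r=O(r^{-a})$, $a>3$, of HKV.

\begin{cond}[Mixing]\label{c:mix}
The time series is stationary and $\sum_{r\ge1}r^2\alpha_r<\infty$.
\end{cond}

The second is a uniform version of their assumption that $\Sigma$ is positive-definite. For fixed points, the two are equivalent.

\begin{cond}[Regular points]\label{c:pts}
The matrix $\Sigma$ is positive-definite and, for some $K\ge1$ not depending on $m$, $\Cov(Y_1)\le K\Sigma$ and $\|Y_1-\Ex Y_1\|^2_{\Sigma^{-1}}\le K$ almost surely.
\end{cond}

\begin{remark}\label{r:ex}
Suppose that $1$ and the functions $\1(\cdot\le x_r)$ span the step functions on a partition into $p+1$ cells, with probabilities $\pi_0,\dots,\pi_p>0$. This is so for $d=1$, and for the grid $\{1/n,\dots,1\}^d\setminus\{(1,\dots,1)\}$ when the data lie in $(0,1]^d$. Then $(Y_1-\Ex Y_1)^\top\Cov(Y_1)^{-1}(Y_1-\Ex Y_1)=1/\pi_r-1$ on cell $r$.

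Suppose also that long-run variances of bounded functions of $X_i$ lie within a fixed factor of their variances. This holds, with the factor $(1+\varrho)/(1-\varrho)$, if $X_i$ is a function of a stationary Markov chain whose consecutive states have maximal correlation $\varrho<1$. Indeed, if $P$ is the transition operator and $f=u-Pu$, the long-run variance of $f$ is $\|u\|_2^2-\|Pu\|_2^2$. Independent data and stationary Gaussian vector autoregressions of order one with nonsingular innovations are examples. In this situation Condition~\ref{c:pts} holds as soon as $p\min_r\pi_r$ is bounded away from zero.
\end{remark}

\subsection{Asymptotics under the null}

Set $c_\eta^2=(1+2\eta)^{1+2\eta}/(2+2\eta)^{2+2\eta}$. Our main result is proven in Appendix~\ref{a:main}.

\begin{thm}\label{t:main}
Assume Conditions~\ref{c:mix} and~\ref{c:pts}, that $p=o(m)$, and that
\begin{equation}\label{e:est}
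\sqrt p\,\|\Sigma^{-1/2}\Sigma_m\Sigma^{-1/2}-\Id\|_{\op}=o_\P(1).
\end{equation}
Then
\begin{equation}\label{e:main}
\sup_{x\in\R}\big|\P(T_m\le x)-\P(\Lc_{p,\eta}\le x)\big|\to0 .
\end{equation}
If moreover $p\to\infty$, then $\sqrt{2p}\,(T_m/c_\eta-1)$ and $\sqrt{2p}\,(\Lc_{p,\eta}/c_\eta-1)$ converge weakly to $N(0,1)$.
\end{thm}

For fixed points, \eqref{e:est} is consistency of $\Sigma_m$, so the theorem contains Corollary~2.9 of HKV. In Section~\ref{s:est} we give an estimator for which \eqref{e:est} is not needed.

\begin{remark}
Section~4 of HKV states in passing that $\Lc_{p,\eta}\to0$ as $p\to\infty$. The theorem shows that the limit is $c_\eta$, which is about $0.4997$ for their choice $\eta=0.001$. This agrees with the asymptotes $0.465$, $0.525$ and $0.538$ of their fitted quantile curves. The normal limit comes from a maximum that is very flat when $\eta$ is small, so we do not recommend it as a numerical substitute for the law of $\Lc_{p,\eta}$.
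\end{remark}

\subsection{Optimality of the growth condition}

The next result, also proven in Appendix~\ref{a:main}, shows that $p=o(m)$ cannot be relaxed, and that the choice of $\Sigma_m$ matters long before this limit is reached.

\begin{prop}\label{p:sharp}
Let the $X_i$ be independent and uniform on $(0,1)$.
\begin{itemize}
\item[(i)] Let $p$ be odd with $p/m\to c\in(0,1)$. Let half of the $p+1$ cells have length $1/(2p+2)$ and the others $3/(2p+2)$, and take $\Sigma_m=\Sigma$. Then Condition~\ref{c:pts} holds with $K=4$, but the left side of \eqref{e:main} has a positive lower limit.
\item[(ii)] Let $x_r=r/(p+1)$ with $p/m^{2/3}\to\infty$ and $p\log m/m\to0$, and let $\Sigma_m$ be the empirical covariance matrix of $Y_1,\dots,Y_m$. Then, for every nominal level $\alpha\in(0,1)$, the probability of a false alarm tends to one.
\end{itemize}
\end{prop}

\section{Practical implementation: estimating the long-run covariance matrix}\label{s:est}

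The failure in Proposition~\ref{p:sharp}(ii) is a bias in the overall scale of the detector. Only this scale has to be estimated with relative error $o(p^{-1/2})$. The shape of $\Sigma$ can be estimated roughly, provided that separate data are used for it.

\begin{cond}[For the two-step estimator]\label{c:est}
The time series is absolutely regular, at any rate, and a matrix $R$ is known such that $K^{-1}R\le\Sigma\le KR$.
\end{cond}

In the setting of Remark~\ref{r:ex}, if all $p\pi_r$ are bounded away from zero and infinity, one can take for $R$ the covariance matrix that $Y_1$ would have if the cells were equally likely.

Put $e_i=R^{-1/2}Y_i$. Given $N$ consecutive batches of $b$ observations in which the $e_i$ have sums $E_1,\dots,E_N$ with average $\bar E$, the batch means estimator is $(Nb)^{-1}\sum_u(E_u-\bar E)(E_u-\bar E)^\top$. An incomplete last batch is discarded. Let $\nu=m/p$ and $n_0=\lceil m/\sqrt\nu\rceil$. We assume that $2n_0$ observations $X_{1-2n_0},\dots,X_0$ precede the learning sample, and call the first $n_0$ of them the \emph{pilot}. As $n_0=o(m)$, this amounts to setting aside a vanishing fraction of the initial data. Let $\omega$ be either $\log\nu$ or a constant at least equal to $K$.
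\begin{enumerate}
\item Compute the batch means estimator $\tilde\Omega$ from the pilot with $b=\lceil\nu^{1/8}\rceil$. Move each of its eigenvalues to the nearest point of $[1/\omega,\omega]$, and call the result $\bar\Omega$.
\item Compute the batch means estimator $\check\Omega$ from $X_1,\dots,X_m$ with $b=\lceil\sqrt m\rceil$, and set
\begin{equation}\label{e:two}
\hat\tau=\tr(\bar\Omega^{-1}\check\Omega),\qquad \Sigma_m=(\hat\tau/p)\,R^{1/2}\bar\Omega R^{1/2}.
\end{equation}
\end{enumerate}
With $\omega=\log\nu$, no knowledge of $K$ or of the mixing rate is used. The following result is proven in Appendix~\ref{a:est}.

\begin{thm}\label{t:est}
Under Conditions~\ref{c:mix}, \ref{c:pts} and~\ref{c:est}, the conclusions of Theorem~\ref{t:main} hold with the estimator \eqref{e:two} whenever $p=o(m)$.
\end{thm}

\begin{remark}
The theorem holds along every sequence of points satisfying its conditions. By absolute regularity, the points may therefore be computed from earlier data, separated from the pilot by a diverging gap, provided that the conditions hold with probability tending to one. For example, let $d=1$, let $F$ be any continuous d.f., and let long-run variances be as in Remark~\ref{r:ex}. The empirical d.f.\ of $n$ observations has uniform error $O_\P(n^{-1/2})$ \citep[Chapter~7]{Rio17}, so its quantiles of orders $r/(p+1)$ are suitable points when $p=o(\sqrt n)$.
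\end{remark}

\section{A multi-resolution detector and related asymptotics}

\subsection{Asymptotics under the null}

A small $p$ suits smooth changes and a large $p$ suits irregular ones. To use both, let $v(u)=u(1-u)$ and define, for $m\le j<k$,
\[
Q_m(j,k)=p\,\frac{j^2(k-j)^2}{k^3}\|\bar Y_{1:j}-\bar Y_{j+1:k}\|^2_{\Sigma_m^{-1}},\qquad
\hat Z_m(j,k)=\frac{Q_m(j,k)-p\,v(j/k)}{\sqrt p}.
\]
Note that $T_m^2=\sup_{m\le j<k}(m/k)^{2\eta}Q_m(j,k)/p$. With independent standard Brownian motions $W_1,W_2,\dots$, the Gaussian counterpart of $\hat Z_m$ is
\[
Z_p^*(s,t)=\frac1{\sqrt p}\sum_{r=1}^p\Big[\frac{\{tW_r(s)-sW_r(t)\}^2}{t^3}-v(s/t)\Big].
\]
Let $\Pc_1\subset\Pc_2\subset\cdots$ be fixed sets of points whose sizes satisfy $p_{\ell+1}\ge2p_\ell$, and let $L=L_m\to\infty$. For $\ell\le L$, let $\hat Z_m^{(\ell)}$ be computed from $\Pc_\ell$ with the estimator \eqref{e:two}, using $\nu=m/p_L$ at every level. Our second detector is
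\[
M_m(k)=(m/k)^{2\eta}\max_{\ell\le L}\max_{m\le j<k}\frac{|\hat Z_m^{(\ell)}(j,k)|}{\sqrt{1+\log\ell}} .
\]
The two results of this section are proven in Appendix~\ref{a:multi}.

\begin{thm}\label{t:multi}
Assume Condition~\ref{c:mix}, and that Conditions~\ref{c:pts} and~\ref{c:est} hold for all $\Pc_\ell$ with the same $K$. If $p_L(\log m)^C/m\to0$ for every $C$, then
\[
\sup_{k>m}M_m(k)\leadsto\mathcal M=\sup_{\ell\ge1}\ \sup_{1\le s\le t<\infty}\frac{t^{-2\eta}|Z^*_{p_\ell}(s,t)|}{\sqrt{1+\log\ell}},
\]
and $\mathcal M$ is almost surely finite.
\end{thm}

The law of $\mathcal M$ depends only on $\eta$ and $(p_\ell)$. If an alarm is raised as soon as $M_m(k)>q$, the false alarm probability tends to $\P(\mathcal M>q)$ at every continuity point $q$.

\subsection{Asymptotics under alternatives}

Let the data lie in $(0,1]^d$, let $\Pc_\ell$ be the grid of Remark~\ref{r:ex} with $n=2^\ell$, let $R$ be the covariance matrix of $Y_1$ under the uniform law, and let $\omega$ be constant. Suppose that, up to a time $k^\star\ge m$, the observations are distributed as a series satisfying the assumptions of Theorem~\ref{t:multi}, and that after $k^\star$ they are stationary with d.f.\ $F'$. The whole sequence may depend on $m$. Its strong mixing and absolute regularity coefficients are assumed to be bounded by fixed sequences with $\sum r^2\alpha_r<\infty$ and $\beta_r\to0$.

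\begin{prop}\label{p:power}
In each of the following cases, $M_m(4k^\star)\to\infty$ in probability.
\begin{itemize}
\item[(i)] $\eta\le1/2$, $F'\ne F$ is fixed, and $k^\star\ge m$ is arbitrary.
\item[(ii)] $k^\star=O(m)$, $p_L=m^{1-o(1)}$, $F$ and $F'$ have densities $f,f'\le K$, the difference $f'-f$ lies in a fixed H\"older ball of order $s>d/4$, and
\[
\|f'-f\|_{L^2}/r_m\to\infty,\qquad\text{where }r_m=\big(\sqrt{\log\log m}/m\big)^{2s/(4s+d)}.
\]
\end{itemize}
\end{prop}

\begin{remark}
The detector does not use $s$. For independent data with uniform $F$ and $k^\star=m$, an alarm by time $4m$ is a goodness-of-fit test based on $3m$ observations. No such test improves on the rate $m^{-2s/(4s+d)}$ \citep[Theorem~1]{APS18}. For $d=1$, the iterated logarithm is also unavoidable when $s$ is unknown \citep{Ing00}.
\end{remark}

\section{Concluding remarks}

We close with the limitations of these results.
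\begin{itemize}
\item Theorem~2.6 of HKV is stated under an abstract strong approximation condition for fixed points. We extend its mixing form, since that condition gives no control as $p$ varies.
\item Our conditions exclude cells of probability much smaller than $1/p$. We also do not cover a diverging number of points selected from the learning sample itself.
\item The tuning in Section~\ref{s:est} was chosen to keep the proofs short. We have not studied finite samples or tabulated $\mathcal M$.
\end{itemize}

\appendix

\section{Auxiliary results}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_*$ for the nuclear norm. Constants in $\lesssim$ and $O(\cdot)$ depend only on $K$, $\eta$ and the mixing bound, unless said otherwise. Put $\alpha_0=1$. By monotonicity, $\alpha_r\lesssim(1+r)^{-3}$. Intervals are intervals of integers, and $\Ex_j$ is conditional expectation given $(X_i)_{i\le j}$.

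Let $U$ and $V$ be bounded and Hilbert-valued, depending on $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+r}$ respectively. By Lemma~2.2 of \cite{DP82},
\begin{equation}\label{e:dp}
|\Ex\ip UV-\ip{\Ex U}{\Ex V}|\le10\,\alpha_r\|U\|_\infty\|V\|_\infty .
\end{equation}
By duality, the same bound holds for $\|\Cov(U,V)\|_*$. Taking for $U$ the direction of $\Ex_jV-\Ex V$ gives
\begin{equation}\label{e:dp2}
\Ex|\Ex_jV-\Ex V|\le10\,\alpha_r\|V\|_\infty .
\end{equation}

Call a sequence $(\xi_i)$ in $\R^p$ \emph{admissible} if $\xi_i$ is a centered function of $X_i$ with $|\xi_i|^2\lesssim p$ and $\Cov(\xi_i)\lesssim\Id$. Call it \emph{standard} if it is also stationary with long-run covariance matrix $\Id$. Condition~\ref{c:pts} says that $\Sigma^{-1/2}(Y_i-\Ex Y_i)$ is standard. Write $S_I=\sum_{i\in I}\xi_i$ and $\Gamma_{il}=\Ex\xi_i\xi_l^\top$. In this appendix, $A$ denotes a deterministic symmetric matrix with
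\begin{equation}\label{e:A}
\|A\|_{\op}\le1,\qquad|A|\le\eps\sqrt p,\qquad0<\eps\le1 .
\end{equation}

\begin{lem}\label{l:mom}
Let $(\xi_i)$ be admissible, and let $I=(j,j+\lambda]$.
\begin{itemize}
\item[(i)] $\|\Gamma_{il}\|_*\lesssim p\,\alpha_{|i-l|}$ and $|A\Gamma_{il}|\lesssim\sqrt p\,\min\{\eps,(1+|i-l|)^{-3/2}\}$.
\item[(ii)] If $D$ is a finite set of pairs and $D_1$ is the set of their first coordinates, then
\[
\sum_{(i,l),(i',l')\in D}\big|\Cov(\xi_i^\top A\xi_l,\xi_{i'}^\top A\xi_{l'})\big|\lesssim\eps^{2/3}p\,\#D+p^2\,\#D_1 .
\]
\item[(iii)] $|\Cov S_I|\lesssim\lambda\sqrt p$, and the fourth cumulant tensor of $S_I$ has norm $O(\lambda p^2)$. Moreover, $|\Ex S_I^{\otimes4}|\lesssim\lambda^2p+\lambda p^2$ and $\Ex|S_I|^4\lesssim\lambda^2p^2$.
\item[(iv)] Let $(\xi_i)$ and $(\xi_i')$ be standard, the latter of dimension at most $p$, with long-run cross-covariance $\Sigma'$. Then $\Ex|\Ex_jS_I|\lesssim\sqrt p$ and
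\[
\|\Cov S_I-\lambda\Id\|_*+\Ex\big|\Ex_j(S_IS_I'^\top)-\lambda\Sigma'\big|+\Ex\big|\Ex_j|S_I|^2-\lambda p\big|\lesssim p .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The first bound is \eqref{e:dp}. The second follows from $\|\Gamma_{il}\|_{\op}\lesssim1$ and $|\Gamma|^2\le\|\Gamma\|_{\op}\|\Gamma\|_*$.

(ii) and (iii). Let $V_1,\dots,V_4$ be centered vectors of norm at most one, functions of $X_{i_1},\dots,X_{i_4}$ respectively. Let $\kappa$ be their joint cumulant tensor, and let $h$ be the largest gap between consecutive ordered indices. We claim that
\begin{equation}\label{e:cum}
|\kappa|+\Big|\sum_{a,b}\kappa_{aabb}\Big|\lesssim\alpha_h .
\end{equation}
Let $U$ and $V$ be the tensor products of the vectors before and after this gap. Up to the order of its indices, $\kappa$ is $\Cov(U,V)$ minus at most three products of two covariance matrices. Each product has a factor that straddles the gap. Such a product and its contraction are bounded by the product of the nuclear norms, which is $O(\alpha_h)$. Also, $|\Cov(U,V)|\lesssim\alpha_h$. Up to symmetry, the contraction of $\Cov(U,V)$ has the form \eqref{e:dp} for one of the pairs
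\[
(V_1,\ \ip{V_3}{V_4}V_2),\qquad(\ip{V_1}{V_2},\ \ip{V_3}{V_4}),\qquad(V_1\otimes V_3,\ V_2\otimes V_4).
\]
This proves \eqref{e:cum}. Given $i_1$, there are $O((1+h)^2)$ quadruples with largest gap $h$, so the sum of \eqref{e:cum} over $i_2,i_3,i_4$ is $O(1)$.

The covariance in (ii) is the contracted cumulant of $(\xi_i,A\xi_l,\xi_{i'},A\xi_{l'})$ plus $\tr(A\Gamma_{ll'}A\Gamma_{i'i})+\tr(A\Gamma_{li'}A\Gamma_{l'i})$. The cumulants contribute $O(p^2\#D_1)$. By (i) and $\sum_h\min\{\eps,(1+|h|)^{-3/2}\}\lesssim\eps^{1/3}$, the traces contribute $O(\eps^{2/3}p\,\#D)$. Part (iii) follows from (i), \eqref{e:cum} and the expression of fourth moments through cumulants.

(iv) The first bound follows from \eqref{e:dp2}. The unconditional first and second moments of the sums are handled by \eqref{e:dp} and $\sum h\alpha_h<\infty$. For $j<i\le l$, let $V$ be $\xi_i\xi_l'^\top$, $\xi_l\xi_i'^\top$ or $\ip{\xi_i}{\xi_l}$. Apply \eqref{e:dp2} either to $V$, or to its later factor after conditioning on time $i$. This gives $\Ex|\Ex_jV-\Ex V|\lesssim p\,\alpha_{\max(i-j,l-i)}$, whose sum over $i,l$ is $O(p)$.
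\end{proof}

Put $U_A(I,J)=S_I^\top AS_J-\Ex S_I^\top AS_J$ and $G_A(j,k)=U_A((j,k],(j,k])$. With $u=j/k$, define
\[
Z_A(j,k)=\frac{(1-u)G_A(0,j)+uG_A(j,k)-u(1-u)G_A(0,k)}{k\sqrt p},\qquad
B(j,k)=\frac{S_{(0,j]}-uS_{(0,k]}}{\sqrt k}.
\]
The subscript is omitted when $A=\Id$. For any quadratic form $q$, we have $q((1-u)a-ub)=(1-u)q(a)+uq(b)-u(1-u)q(a+b)$. For a standard sequence, Lemma~\ref{l:mom}(iv) thus gives
\begin{equation}\label{e:rep}
B(j,k)^\top AB(j,k)=v(u)\tr A+\sqrt p\,Z_A(j,k)+O(p/k).
\end{equation}

\begin{lem}\label{l:max}
Let $(\xi_i)$ be admissible. For an interval $I_0\subset[1,n]$,
\begin{equation}\label{e:rm}
\Ex\max_{I\subset I_0,\,J\subset[1,n]}U_A(I,J)^2\lesssim(\log2n)^4\,\#I_0\,(\eps^{2/3}np+p^2).
\end{equation}
Consequently, if $p\le m$ and $H\ge1$,
\begin{equation}\label{e:tail}
\Big\|\sup_{k\ge Hm,\ j\le k}(m/k)^{2\eta}|Z_A(j,k)|\Big\|_{L^2}\lesssim H^{-\eta}(\log m)^2\big(\eps^{1/3}+\sqrt{p/m}\big).
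\end{equation}
Moreover, if $p\le m\le j_0\le k_0\le2m$ and $1/m\le\delta\le1$, the oscillation of $Z_A$ over the pairs $m\le j\le k$ within distance $\delta m$ of $(j_0,k_0)$ has $L^2$ norm $O(\delta^{1/2}\log^2m)$.
\end{lem}

\begin{proof}
We use the Rademacher--Menshov argument. Every interval is a disjoint union of dyadic intervals, at most two of each length. For each pair of lengths, bound the maximum of $U_A^2$ over the dyadic rectangles by the sum, and apply Lemma~\ref{l:mom}(ii) with $D=I_0\times[1,n]$. Minkowski's inequality over the $O(\log^2 2n)$ pairs of lengths gives \eqref{e:rm}. Summing over the ranges $2^eHm\le k<2^{e+1}Hm$, $e\ge0$, gives \eqref{e:tail}.

By bilinearity, moving the endpoints changes $G_A$ by at most four terms $\pm U_A(I,J)$, where $I$ lies in a fixed window of length $O(\delta m)$ around $j_0$ or $k_0$. The coefficients in $Z_A$ change by $O(\delta/(m\sqrt p))$. The last claim thus follows from \eqref{e:rm}.
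\end{proof}

Second moments are too weak to control all short windows at once. The next lemma does so by writing a sum of fourth powers as an inner product of tensors, to which \eqref{e:dp} applies.

\begin{lem}\label{l:mod}
Let $(\xi_i)$ be admissible, and let $n$ and $N$ be powers of two with $N\le n/p$. Outside an event of probability $O(N^{-1/32}\log^22n)$,
\[
\max\{|U(I,J)|:I,J\subset[1,n],\ \#J\le n/N\}\lesssim n\sqrt p\,N^{-1/64}\log^22n .
\]
\end{lem}

\begin{proof}
Let $M$ be a power of two with $M\le N^{1/16}<2M$, and cut $[1,n]$ into $M$ equal blocks. Let $\mathcal D_a$ be the family of dyadic intervals in block $a$, and $\mathcal D'_a$ the subfamily of those of length at most $n/N$. Let $\Theta_1$ and $\Theta_2$ be the maxima of $|U(I,J)|$ over $I\in\mathcal D_a$ and $J\in\mathcal D'_b$, with $|a-b|\le1$ and $|a-b|\ge2$ respectively. By dyadic decomposition, the maximum in the lemma is $O(\Theta_1+M\Theta_2)\log^22n$.

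Lemma~\ref{l:mom}(ii) gives $\Ex\Theta_1^2\lesssim(n^2p/M+np^2)\log^22n\lesssim n^2pM^{-1}\log^22n$. So $\Theta_1\le n\sqrt p\,M^{-1/4}$, except with probability $O(M^{-1/2}\log^22n)$.

For $\Theta_2$, put $H_a=\sum_{I\in\mathcal D_a}S_I^{\otimes4}$ and $H_b'=\sum_{J\in\mathcal D'_b}S_J^{\otimes4}$, so that $\ip{H_a}{H'_b}=\sum_{I,J}\ip{S_I}{S_J}^4$. By Lemma~\ref{l:mom}(iii),
\[
\sum_a\Ex(|H_a|+|H_a'|)\lesssim n^2p^2,\qquad\sum_a|\Ex H_a|\lesssim n^2p\log2n,\qquad\sum_b|\Ex H'_b|\lesssim\frac{n^2p\log2n}N .
\]
Replace each of these tensors by zero when its norm exceeds $Mn^2p^2$, and mark the result by a tilde. Nothing is changed, except with probability $O(1/M)$. Any realization of $H_a$ has a nonnegative inner product with any realization of $H_b'$, so $\ip{\Ex\tilde H_a}{\Ex\tilde H_b'}\le\ip{\Ex H_a}{\Ex H_b'}$. By \eqref{e:dp},
\[
\Ex\sum_{|a-b|\ge2}\ip{\tilde H_a}{\tilde H_b'}\lesssim\frac{n^4p^2\log^22n}N+M^4\alpha_{n/M}\,n^4p^4\lesssim\frac{n^4p^2M^7\log^22n}N,
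\]
where we used $p^2/n^3\le1/N$. Hence all the $|\ip{S_I}{S_J}|$ involved are at most $n\sqrt p\,M^{-2}$, except with probability $O(M^{-1}\log^22n)$. Their means are $O(p)$ by Lemma~\ref{l:mom}(i), and $p\le n\sqrt p\,M^{-2}$. Thus $M\Theta_2\lesssim n\sqrt p/M$ outside the exceptional events.
\end{proof}

\begin{lem}\label{l:lind}
For $\ell\le D$, let $(\xi^{(\ell)}_i)$ be a standard sequence of dimension $p_\ell\le\rho n$, where $\rho\le1$, and let $I_\ell\subset[1,n]$ be an interval. Repetitions are allowed. Put
\[
z_\ell=\big(|S^{(\ell)}_{I_\ell}|^2-p_\ell\,\#I_\ell\big)/(n\sqrt{p_\ell}).
\]
Define $z^*$ in the same way from independent centered Gaussian vectors whose covariance is the joint long-run covariance of the sequences. If $\varphi$ and its partial derivatives up to order three are continuous and bounded by one, then $|\Ex\varphi(z)-\Ex\varphi(z^*)|\lesssim D^4\rho^{1/32}$.
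\end{lem}

\begin{proof}
Put $N=\rho^{-1/16}$. We may assume that $D\le N$. Cut $[1,n]$ into $O(N)$ blocks of length at most $n/N$ such that each $I_\ell$ is a union of blocks. Replace the data by the Gaussian vectors, taken independent of the data, one block at a time from the last to the first. It suffices to show that each step changes the expectation by $O(D^4N^{-3/2})$.

\emph{Expansion.} Fix a block, of length $\lambda n$. Let $\mathcal G$ be generated by the data before it and the Gaussian vectors after it. If $I_\ell$ contains the block, let $\sqrt n\,\zeta_\ell$ be the sum over the block, in either version, and let $\sqrt n\,V_\ell$ be the sum over the rest of $I_\ell$. Then $z_\ell=z_\ell^\circ+x_\ell+y_\ell$, where $z^\circ_\ell$ is $\mathcal G$-measurable and
\[
x_\ell=2\ip{V_\ell}{\zeta_\ell}/\sqrt{p_\ell},\qquad y_\ell=(|\zeta_\ell|^2-\lambda p_\ell)/\sqrt{p_\ell}.
\]
For the other $\ell$, set $x_\ell=y_\ell=0$ and $V_\ell=0$. Each $V_\ell$ is a normalized sum of data over an interval plus an independent Gaussian vector. Since $p_\ell\le n$, Lemma~\ref{l:mom}(iii) and (iv) give
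\[
\Ex|V_\ell|^4\lesssim p_\ell^2,\qquad\|\Ex V_\ell V_\ell^\top\|_{\op}\lesssim1,\qquad|\Ex V_\ell^{\otimes4}|\lesssim p_\ell .
\]
The event $\mathcal E=\{|V_\ell|\le N\sqrt{p_\ell}\text{ for all }\ell\}$ belongs to $\mathcal G$, and its complement contributes $O(D/N^2)$. With $\Psi(a)=\min(a^2,|a|^3)$ and $|\cdot|_1$ the $\ell^1$ norm, Taylor's formula gives
\[
\varphi(z)=\varphi(z^\circ)+\nabla\varphi(z^\circ)^\top(x+y)+\tfrac12x^\top\nabla^2\varphi(z^\circ)x
+O\Big(|x|_1|y|_1+|y|_1^2+D^3\sum_\ell\Psi(x_\ell)\Big).
\]
By Lemma~\ref{l:mom}(iv), the conditional expectations of the polynomial part given $\mathcal G$ in the two versions differ on $\mathcal E$ by $O(DN\sqrt\rho+D^2N^2\rho)=O(D^2N^{-7})$ in $L^1$. In both versions, parts (iv) and (ii) of that lemma, or a direct computation, give
\[
\Ex x_\ell^2\1_{\mathcal E}\lesssim\lambda+N^2\rho\lesssim N^{-1},\qquad\Ex y_\ell^2\lesssim\lambda^2+\rho\lesssim N^{-2}.
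\]
It remains to prove that $\Ex\Psi(x_\ell)\1_{\mathcal E}\lesssim N^{-3/2}$. In the Gaussian version this follows from conditional normality.

\emph{The last remainder.} Consider the data version and drop the index $\ell$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ collects the first $\lfloor n/N^2\rfloor$ terms of the block, or all of them if the block is shorter. Let $\mathcal B=\{|\zeta''|>N\sqrt p\}$. Since $\Psi(a+b)\lesssim\Psi(a)+\Psi(b)$, we can treat $\zeta'$, $\zeta''\1_{\mathcal B}$ and $\zeta''\1_{\mathcal B^c}$ separately. As above,
\[
p^{-1}\Ex\ip V{\zeta'}^2\1_{\mathcal E}\lesssim N^{-2}+N^2\rho\lesssim N^{-2}.
\]
The mixing coefficient between $\mathcal G$ and $\zeta''$ is $O(N^6/n^3)$, and $|\zeta''|^2\lesssim np$. Apply \eqref{e:dp} to second and fourth tensor powers, and discard indicators by positivity as in Lemma~\ref{l:mod}. This gives
\begin{align*}
p^{-1}\Ex\ip V{\zeta''}^2\1_{\mathcal E\cap\mathcal B}&\lesssim p^{-1}\|\Ex VV^\top\|_{\op}\,\Ex|\zeta''|^2\1_{\mathcal B}+N^8p/n^2\lesssim N^{-2},\\
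p^{-2}\Ex\ip V{\zeta''}^4\1_{\mathcal E\cap\mathcal B^c}&\lesssim p^{-2}|\Ex V^{\otimes4}|\,|\Ex\zeta''^{\otimes4}|+N^{14}p^2/n^3\lesssim N^{-2},
\end{align*}
where we used $\Ex|\zeta''|^4\lesssim p^2$ and $|\Ex\zeta''^{\otimes4}|\lesssim\lambda^2p+\lambda p^2/n$. Bound $\Psi$ by the square for the first two pieces and by the cube for the third. The required estimate follows from H\"older's inequality.
\end{proof}

We also need some facts about the Gaussian field. Let $G_p^*(s,t)=p^{-1/2}\sum_{r\le p}[\{W_r(t)-W_r(s)\}^2-(t-s)]$. As in \eqref{e:rep}, with $u=s/t$,
\[
tZ_p^*(s,t)=(1-u)G_p^*(0,s)+uG^*_p(s,t)-u(1-u)G_p^*(0,t).
\]
On $\{0\le s\le t\le1\}$, the Marcinkiewicz--Zygmund inequality bounds each $L^q$ norm of an increment of $G_p^*$ by a constant times the square root of the distance, uniformly in $p$. Kolmogorov's criterion and Brownian scaling give, uniformly in $p$ and $H\ge1$,
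\begin{equation}\label{e:gauss}
\big\|[G_p^*]_H\big\|_{L^2}\lesssim H^{3/4},\qquad\Big\|\sup_{t\ge H,\ s\le t}t^{-2\eta}|Z_p^*(s,t)|\Big\|_{L^2}\lesssim H^{-2\eta},
\end{equation}
where $[\cdot]_H$ is the H\"older constant of order $1/4$ on $\{0\le s\le t\le H\}$.

\begin{prop}\label{p:field}
For $\ell\le L=O(\log m)$, let $(\xi_i^{(\ell)})$ be a standard sequence formed of the first $p_\ell$ coordinates of $(\xi_i^{(L)})$, with field $Z^{(\ell)}$. Suppose that $\nu=m/p_L$ satisfies $\log\nu/\log\log m\to\infty$. For $1\le s\le t$, put
\[
\mathcal Z_m(\ell,s,t)=(m/\lfloor mt\rfloor)^{2\eta}Z^{(\ell)}(\lfloor ms\rfloor,\lfloor mt\rfloor),\qquad\mathcal Z^*(\ell,s,t)=t^{-2\eta}Z_{p_\ell}^*(s,t).
\]
Then $\Ex\Phi_m(\mathcal Z_m)-\Ex\Phi_m(\mathcal Z^*)\to0$ for all functionals $\Phi_m$ that are bounded by one and $1$-Lipschitz for the supremum norm.
\end{prop}

\begin{proof}
Both fields take their values in separable subspaces, so they are measurable. Let $H=\exp\sqrt{\log\nu\,\log\log m}$. Then $H$, $L$ and $\log m$ are all $\nu^{o(1)}$, and $H$ grows faster than any power of $\log m$. Choose powers of two $n\in[mH,2mH)$ and $N\asymp\nu^{1/500}$.

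Let $z$ be the vector of Lemma~\ref{l:lind} for all levels $\ell$ and all intervals $(j,k]\subset[1,n]$ whose endpoints are multiples of $n/N$. Its dimension is $D\lesssim LN^2$. Let $j$ and $k$ be $ms$ and $mt$ rounded down to such multiples, let $u=s/t$, and define
\[
\Lambda z(\ell,s,t)=\1(t\le H)\frac{n}{mt^{1+2\eta}}\big\{(1-u)z_{\ell,(0,j]}+uz_{\ell,(j,k]}-u(1-u)z_{\ell,(0,k]}\big\}.
\]
We claim that $\|\mathcal Z_m-\Lambda z\|_\infty=o_\P(1)$. The region $t>H$ contributes $O_\P(LH^{-\eta}\log^2m)$ by \eqref{e:tail}. On $t\le H$, rounding the endpoints contributes $\nu^{o(1)}N^{-1/64}$, by bilinearity, Lemma~\ref{l:mod} and a union bound over $\ell$. The change of centering contributes $O(\sqrt{p_L}/m)$. The change of coefficients contributes $O_\P(\nu^{o(1)}/m)$ by \eqref{e:rm}. Likewise, $\|\mathcal Z^*-\Lambda z^*\|_\infty=o_\P(1)$ by \eqref{e:gauss}, when $z^*$ is built from the increments of $W_1,W_2,\dots$

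The function $\Phi_m\circ\Lambda$ has Lipschitz constant $O(H)$. Convolution with the law $N(0,N^{-4}\Id)$ changes it by $O(HN^{-2}\sqrt D)=o(1)$, and makes its derivatives up to order three $O(N^6)$. Lemma~\ref{l:lind} bounds the remaining difference by $O(N^6D^4\nu^{-1/32})=\nu^{14/500-1/32+o(1)}\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{t:main} and Proposition~\ref{p:sharp}}\label{a:main}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
Let $\xi_i=\Sigma^{-1/2}(Y_i-\Ex Y_i)$ and $g(s,t)=t^{-2\eta}v(s/t)$. This function is Lipschitz on $\{1\le s\le t\}$. Writing it as $s^{-2\eta}u^{1+2\eta}(1-u)$ with $u=s/t$ shows that its maximum is $c_\eta^2$, attained only at $(1,t_*)$ with $t_*=(2+2\eta)/(1+2\eta)$, and that
\begin{equation}\label{e:pen}
\gamma(s,t):=c_\eta^2-g(s,t)\gtrsim\min(1,|s-1|+|t-t_*|)^2 .
\end{equation}
By definition,
\begin{align*}
\Upsilon_m&:=\sqrt p\,(T_m^2-c_\eta^2)=\sup_{m\le j<k}\big\{(m/k)^{2\eta}\hat Z_m(j,k)-\sqrt p\,\gamma(j/m,k/m)\big\},\\
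\Upsilon_p^*&:=\sqrt p\,(\Lc_{p,\eta}^2-c_\eta^2)=\sup_{1\le s\le t}\big\{t^{-2\eta}Z_p^*(s,t)-\sqrt p\,\gamma(s,t)\big\}.
\end{align*}
Let $k_*=\lfloor mt_*\rfloor$, let $\mathcal W$ be the set of pairs within distance $m^{9/10}$ of $(m,k_*)$, and let $\mathcal R=(m/k)^{2\eta}|\hat Z_m-Z|$. We first prove the conclusions assuming, in place of \eqref{e:est}, that
\begin{equation}\label{e:err}
\begin{cases}
\sup\mathcal R=o_\P(1)&\text{when }p\le\sqrt m,\\
\sup\mathcal R=O_\P(\log^2m)\ \text{ and }\ \sup_{\mathcal W}\mathcal R=o_\P(1)&\text{when }p>\sqrt m .
\end{cases}
\end{equation}
By passing to subsequences, we may assume that $p$ is constant or tends to infinity, and that the same line of \eqref{e:err} applies for all $m$.

\emph{The Gaussian statistic.} For constant $p$, the law of $\Upsilon_p^*$ is continuous by Proposition~2.12 of HKV. Let $p\to\infty$. At distance more than $p^{-1/8}$ from $(1,t_*)$, we have $\sqrt p\,\gamma\gtrsim p^{1/4}$. By \eqref{e:gauss}, the field $t^{-2\eta}Z_p^*$ is $O_\P(1)$ everywhere and has oscillation $o_\P(1)$ within that distance. Hence $\Upsilon_p^*=t_*^{-2\eta}Z^*_p(1,t_*)+o_\P(1)$. The leading term is distributed as $c_\eta^2(\chi^2_p-p)/\sqrt p$, so $\Upsilon_p^*\leadsto N(0,2c_\eta^4)$. In both cases $\Upsilon_p^*$ has a continuous limit law. By P\'olya's theorem and the delta method, it suffices to show that $\Upsilon_m$ has the same limit.

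\emph{The case $p\le\sqrt m$.} The map $z\mapsto\sup(z-\sqrt p\,\gamma)$ is $1$-Lipschitz for the supremum norm, and discretizing $\gamma$ costs $O(\sqrt p/m)$. The claim follows from \eqref{e:err} and Proposition~\ref{p:field} with $L=1$.

\emph{The case $p>\sqrt m$.} Outside $\mathcal W$, \eqref{e:pen} gives $\sqrt p\,\gamma\gtrsim m^{1/20}$. By \eqref{e:tail} and \eqref{e:err}, the weighted field is $O_\P(\log^2m)$ everywhere. By Lemma~\ref{l:max} and \eqref{e:err}, its oscillation on $\mathcal W$ is $o_\P(1)$. Since $\gamma\ge0$ and $\sqrt p\,\gamma(1,k_*/m)\to0$, we obtain
\begin{equation}\label{e:loc}
\Upsilon_m=t_*^{-2\eta}Z(m,k_*)+o_\P(1).
\end{equation}
So far this case has used only $p\le m$. Up to $o(1)$, $Z(m,k_*)$ is a linear combination with bounded coefficients of three variables of Lemma~\ref{l:lind}, with $n=k_*$ and $\rho=p/k_*\to0$. It therefore has the same limit as $v(m/k_*)(\chi^2_p-p)/\sqrt p$, which proves the claim.

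\emph{The estimator.} If $\Sigma_m=\Sigma$, then $Q_m=|B|^2$, and \eqref{e:err} follows from \eqref{e:rep}. The theorem thus holds in this case, and in particular $T_m=O_\P(1)$. Under \eqref{e:est}, replacing $\Sigma$ by $\Sigma_m$ multiplies $T_m^2$ by $1+o_\P(p^{-1/2})$, and so changes $\Upsilon_m$ by $o_\P(1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:sharp}]
(i) By Remark~\ref{r:ex}, $|\xi_1|^2+1$ equals $2(p+1)$ with probability $1/4$ and $2(p+1)/3$ with probability $3/4$. Hence $|\xi_1|^2\le4p$ and $\Var|\xi_1|^2=(p+1)^2/3$. Let $c_i=k_*^{-1/2}\{\1(i\le m)-m/k_*\}$ for $i\le k_*$, and $h_{il}=\ip{\xi_i}{\xi_l}$. Then
\[
\sqrt p\,Z(m,k_*)=\sum_ic_i^2(|\xi_i|^2-p)+\sum_{i\ne l}c_ic_lh_{il}.
\]
The two sums are uncorrelated, $\Ex h_{12}^2=p$ and $\sum c_i^4\asymp1/m$. Therefore
\[
\Var Z(m,k_*)=2v(m/k_*)^2+\Big\{\frac{(p+1)^2}{3p}-2\Big\}\sum_ic_i^4,
\]
whose lower limit exceeds $2v(1/t_*)^2$.

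The fourth moment of $Z(m,k_*)$ is bounded. For the first sum this is clear. In the fourth moment of the second, only terms in which each index occurs at least twice are nonzero. Those with four distinct indices involve $(\Ex h_{12}^2)^2=p^2$ or $\Ex h_{12}h_{23}h_{34}h_{41}=p$, and contribute $O(p^2)$. The $O(m^3)$ others are each $O(m^{-4}\Ex h_{12}^4)=O(m^{-4}p^3)$, and also contribute $O(p^2)$.

If \eqref{e:main} held along a subsequence, \eqref{e:loc} would give $Z(m,k_*)\leadsto N(0,2v(1/t_*)^2)$. By uniform integrability the variances would converge to $2v(1/t_*)^2$, a contradiction.

(ii) Put $\lambda=m/(p+1)$. Let $(1+a_r)/(p+1)$ and $(1+b_r)/(p+1)$ be the relative frequencies of cell $r$ in $X_1,\dots,X_m$ and in $X_{m+1},\dots,X_{k_*}$. With probability tending to one, all $a_r>-1$. For a deterministic $\theta\asymp\lambda$, we then have
\[
Q_m(m,k_*)=\theta\sum_r\frac{(a_r-b_r)^2}{1+a_r},\qquad|B(m,k_*)|^2=\theta\sum_r(a_r-b_r)^2 .
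\]
Since $1/(1+a)\ge1-a+a^2-a^3$ for $a>-1$, the difference of these two quantities is at least $\Xi=\theta\sum_r\psi(a_r,b_r)$, where $\psi(a,b)=(a-b)^2(-a+a^2-a^3)$.

The variables $a_r$ and $b_r$ are independent and centered. Binomial moments give $\Ex a_r^2\sim\lambda^{-1}$, $\Ex a_r^3\sim\lambda^{-2}$, $\Ex a_r^4\sim3\lambda^{-2}$ and $\Ex a_r^5=O(\lambda^{-3})$. Thus $\Ex\psi(a_r,b_r)\ge\lambda^{-2}$ for large $m$, and $\Ex\Xi\gtrsim p^2/m\gg\sqrt p$.

Resampling one observation moves at most two of the $a_r,b_r$, each by $O(1/\lambda)$. Given the cells concerned, the counts of the other observations are binomial, so the gradient of $\psi$ along these moves is $O(1/\lambda)$ in $L^2$. The Efron--Stein inequality gives $\Var\Xi\lesssim m\theta^2\lambda^{-4}=o(p)$.

Finally, $|B(m,k_*)|^2=pv(m/k_*)+O_\P(\sqrt p)$. Hence $\Upsilon_m\to\infty$ in probability, whereas $\Upsilon_p^*$ is tight.
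\end{proof}

\section{Proof of Theorem~\ref{t:est}}\label{a:est}

For use in Appendix~\ref{a:multi}, we allow any $\nu\to\infty$ with $\nu\le m/p$. For large $m$, we have $K\le\omega\le\log\nu$. The joint law of the pilot and $(X_i)_{i\ge1}$ is within total variation distance $\beta_{n_0}\to0$ of the product of their laws, where $\beta_r$ is the absolute regularity coefficient. We may therefore assume that they are independent. Let $\Omega=R^{-1/2}\Sigma R^{-1/2}$, whose spectrum lies in $[1/K,K]$. Batch means estimators are shift invariant, so we may center the $e_i$. They are then admissible, and $\xi_i=\Omega^{-1/2}e_i$ is standard. This is an orthogonal transform of the sequence of Appendix~\ref{a:main}, and has the same field $Z$.

\emph{First step.} Here $b\asymp\nu^{1/8}$ and $N\asymp n_0/b$. We have $\tilde\Omega=(Nb)^{-1}\sum_uE_uE_u^\top-\bar E\bar E^\top/b$. By Lemma~\ref{l:mom}(i), the bias of the first term has norm at most a constant times
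\[
\sqrt p\sum_{h\ge1}\min(1,h/b)h^{-3/2}\lesssim\sqrt{p/b}.
\]
Since $|E_uE_u^\top/b|\lesssim bp$, inequality \eqref{e:dp} bounds its mean squared deviation by $O(b^2p^2/N)=O(p\nu^{-1/8})$. The second term has expected norm $O(p/N)=O(\nu^{-3/8})$. Hence $\Ex|\tilde\Omega-\Omega|\lesssim\sqrt p\,\nu^{-1/16}$. Moving the eigenvalues is the Euclidean projection on a convex set that contains $\Omega$, so the same bound holds for $\bar\Omega$. Put
\[
A=\Omega^{1/2}\bar\Omega^{-1}\Omega^{1/2},\qquad\Delta=A-\Id=\Omega^{1/2}\bar\Omega^{-1}(\Omega-\bar\Omega)\Omega^{-1/2},\qquad\tau=\tr A .
\]
Then $\|A\|_{\op}\le K\omega$, and $|\Delta|\le\sqrt p\,\nu^{-1/32}$ except with probability $O(\omega\nu^{-1/32})$. From now on we condition on a pilot for which this bound holds. Then $|\tau/p-1|\le\nu^{-1/32}$. Moreover, $A/(K\omega)$ satisfies \eqref{e:A} with $\eps=1$, and $\Delta/(2K\omega)$ satisfies it with $\eps=\nu^{-1/32}$.

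\emph{Second step.} Now $b\asymp N\asymp\sqrt m$. If $I_1,\dots,I_N$ are the batches and $\bar S$ is the average of the $S_{I_u}$, then
\[
\hat\tau=(Nb)^{-1}\sum_uS_{I_u}^\top AS_{I_u}-\bar S^\top A\bar S/b .
\]
By Lemma~\ref{l:mom}(iv), the first term has mean $\tau+O(\omega p/b)$. By Lemma~\ref{l:mom}(ii), its variance is $O(\omega^2(p/N+p^2/m))$. The second term is nonnegative with mean $O(\omega p/N)$. Thus $\Ex|\hat\tau-\tau|\lesssim\omega\sqrt p\,\nu^{-1/4}$, and
\begin{equation}\label{e:tau}
|\hat\tau-\tau|\le\sqrt p\,\nu^{-1/8},\qquad\hat\tau/p=1+O(\nu^{-1/32}),
\end{equation}
except with probability $O(\omega\nu^{-1/8})$.

\emph{Conclusion.} We have $Q_m=(p/\hat\tau)B^\top AB$ and $Z_A=Z+Z_\Delta$. By \eqref{e:rep} and \eqref{e:tau},
\[
\hat Z_m-Z=O(\nu^{-1/8})+O(\nu^{-1/32})Z+(p/\hat\tau)Z_\Delta+O(\omega\sqrt p/m),
\]
uniformly in $(j,k)$. By \eqref{e:tail} and Markov's inequality, there is an absolute constant $c>0$ such that
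\begin{equation}\label{e:quant}
\P\big(\sup\mathcal R>\nu^{-c}\log^2m\big)\lesssim\nu^{-c}.
\end{equation}
At $(m,k_*)$, Lemma~\ref{l:mom}(ii) gives $Z=O_\P(1)$ and $Z_\Delta=O_\P(\omega\nu^{-1/96})$. By Lemma~\ref{l:max}, the oscillations of $Z$ and $Z_\Delta$ on $\mathcal W$ are $O_\P(\omega m^{-1/20}\log^2m)$. With $\nu=m/p$, these bounds give \eqref{e:err}, and the proof of Theorem~\ref{t:main} applies. \qed

\section{Proofs of Theorem~\ref{t:multi} and Proposition~\ref{p:power}}\label{a:multi}

\begin{proof}[\bf Proof of Theorem~\ref{t:multi}]
We have $L=O(\log m)$ and $\log\nu/\log\log m\to\infty$. As in Appendix~\ref{a:est}, assume that the pilot is independent of $(X_i)_{i\ge1}$. By \eqref{e:quant} and a union bound, all the $\hat Z_m^{(\ell)}$ may be replaced by the $Z^{(\ell)}$, at the cost of $o_\P(1)$.

Order the points of $\Pc_L$ so that those of each $\Pc_\ell$ come first, and standardize $Y_i$ by the inverse of the lower triangular Cholesky factor of $\Sigma$. The first $p_\ell$ coordinates then form a standard sequence for $\Pc_\ell$, with field $Z^{(\ell)}$. By Proposition~\ref{p:field}, the bounded Lipschitz distance between the law of $\sup_kM_m(k)$ and that of the supremum defining $\mathcal M$, restricted to $\ell\le L$, tends to zero. This restricted supremum increases to $\mathcal M$.

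It remains to prove that $\mathcal M$ is finite. The field $t^{-2\eta}Z_p^*$ is $p^{-1/2}$ times a sum of $p$ independent, identically distributed, centered elements of a separable Banach space. The norm of each is bounded by a copy of $\Lc_{1,\eta}^2+1$, which has an exponential moment by Fernique's theorem. For such sums, the Bernstein inequality of \cite{Yur76} states that the norm exceeds its mean by $x$ with probability at most $2\exp\{-c\min(x^2,x\sqrt p)\}$, where $c>0$ does not depend on $p$. The mean is $O(1)$ by \eqref{e:gauss}. Take $p=p_\ell\ge2^{\ell-1}$ and $x=C\sqrt{1+\log\ell}$ with $C$ large, and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:power}]
Consider a level $\ell\le L$, to be chosen below, and write $p=p_\ell$. Let $\delta$ be the change in $\Ex e_i$ at time $k^\star$. Then $|\delta|^2$ is $p+1$ times the sum of the squared changes in the cell probabilities. In case (ii) this is $\|\Pi_\ell(f'-f)\|_{L^2}^2$, where $\Pi_\ell$ averages over cells. The centered $e_i$ are admissible, with a constant that may depend on $\ell$ in case (i).

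As before, take the pilot independent and condition on it. Let $A=\bar\Omega^{-1}$, whose spectrum lies in the fixed interval $[1/\omega,\omega]$. Let $\tau$ and $\tau'$ be the traces of $A$ times the long-run covariance matrices of $e_i$ before and after the change. Then \eqref{e:tau} holds with probability tending to one, since it involves only data from before the change.

Put $k=4k^\star$ and $\Lambda=k^\star|\delta|^2/\sqrt p$. For $j=uk$ with $u\in\{1/4,1/2\}$, let $c_i=k^{-1/2}\{\1(i\le j)-u\}$ and $B_u=\sum_{i\le k}c_ie_i$, so that $Q_m(j,k)=(p/\hat\tau)B_u^\top AB_u$. Let $B_u^\circ=B_u-\Ex B_u$. We have $\Ex B_u=-\sqrt{k^\star}(1-u)\delta/2$. By Lemma~\ref{l:mom}(i) and (ii),
\[
\Ex B_u^{\circ\top}AB_u^\circ=\tau v(u)+(\tau'-\tau)w_u+O(p/k),\qquad\Var(B_u^{\circ\top}AB_u^\circ)\lesssim p,\qquad|\Cov B_u|\lesssim\sqrt p,
\]
where $w_u=\sum_{i>k^\star}c_i^2$. Thus $w_{1/4}=3/64$ and $w_{1/2}=12/64$. The unknown difference $\tau'-\tau$ therefore cancels in
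\[
4\{B_{1/4}^\top AB_{1/4}-\tau v(\tfrac14)\}-\{B_{1/2}^\top AB_{1/2}-\tau v(\tfrac12)\}
=\tfrac12k^\star\delta^\top A\delta+O_\P\big(\sqrt p\,(1+\sqrt\Lambda)\big).
\]
If $\Lambda\to\infty$, it follows from \eqref{e:tau} that, with probability tending to one, one of $|\hat Z_m^{(\ell)}(k^\star,k)|$ and $|\hat Z_m^{(\ell)}(2k^\star,k)|$ exceeds a fixed positive multiple of $\Lambda$. It thus suffices to find $\ell\le L$ such that $(m/k^\star)^{2\eta}\Lambda/\sqrt{1+\log\ell}\to\infty$.

In case (i), some fixed $\ell$ has $\delta\ne0$, because dyadic grids determine a d.f. Since $(m/k^\star)^{2\eta}k^\star\ge m$, this level is suitable.

In case (ii), let $h=f'-f$. Choose $\ell_0$ such that $\Pi_{\ell_0}$ retains at least half of the $L^2$ norm of every polynomial of degree at most $s$ on the unit cube. On each cell of level $\ell-\ell_0$, the function $h$ is within $O(2^{-\ell s})$ of such a polynomial. Hence
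\[
\|\Pi_\ell h\|_{L^2}\ge\tfrac12\|h\|_{L^2}-O(2^{-\ell s}),
\]
with a constant depending on the H\"older ball. Choose $\ell$ with $2^{-\ell s}\asymp r_m$. Then $p\asymp r_m^{-d/s}\le m^{2d/(4s+d)}$, so $\ell\le L$ for large $m$ because $s>d/4$. Moreover $|\delta|\ge\|h\|_{L^2}/4$ for large $m$, and
\[
\frac\Lambda{\sqrt{1+\log\ell}}\gtrsim\frac{m\|h\|^2_{L^2}\,r_m^{d/(2s)}}{\sqrt{\log\log m}}=\frac{\|h\|^2_{L^2}}{r_m^2}\to\infty.\qedhere
\]
\end{proof}

\end{document}
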